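# A Rockafellar Theorem for Locally Lipschitz Pseudoconvex Functions

Claude

*Autonomous unpublished manuscript*

The Clarke subdifferential of a locally Lipschitz pseudoconvex function is pseudomonotone$_*$ and cyclically pseudomonotone. We show that these properties do not characterize such subdifferentials up to positive scaling, even among smooth nonvanishing fields in the plane. The missing condition is, roughly, that chains which descend little cannot climb much. In any Banach space, it is necessary and sufficient for a multivalued map with relatively compact domain to have a Lipschitz pseudoconvex potential. A localized form is necessary and sufficient for a pseudomonotone map with open convex domain to have a locally Lipschitz one. Together with maximality, this form characterizes the subdifferentials up to equivalence. For nonvanishing locally Lipschitz fields on open convex sets, cyclic pseudomonotonicity alone gives potentials near compact sets. For continuous fields on open convex subsets of $\mathbb{R}^n$, we give a dual criterion for a $C^1$ potential.

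*Keywords:* Pseudoconvex function, pseudomonotone$_*$ map, cyclic pseudomonotonicity, integration of multivalued maps

*2020 Mathematics Subject Classification:* 47H04, 47H05, 26B25, 49J52

## 1. Introduction: cyclically pseudomonotone maps

Throughout the paper $\mathbb{X}$ is a real Banach space with dual $\mathbb{X}^*$, the set $\Omega\subseteq\mathbb{X}$ is nonempty, open and convex, and $B(x,r)$ is an open ball. For $T:\mathbb{X}\rightrightarrows\mathbb{X}^*$ we write $D(T)$ for the domain and $Z(T)=\{x : 0\in T(x)\}$. A *cycle* of $T$ is a sequence $(x_i,x_i^*)$, $0\le i<m$, in the graph of $T$, with the convention $x_m=x_0$.

Rockafellar [19] proved that $T$ is contained in the subdifferential of a proper lower semicontinuous convex function exactly when $\sum_i\langle x_i^*,x_{i+1}-x_i\rangle\le0$ along every cycle. Moreover, the subdifferentials are the maximal maps with this property. We look for the corresponding theorem for pseudoconvex functions.

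**Definition 1.1.** The map $T$ is

i) *pseudomonotone* if $x^*\in T(x)$, $y^*\in T(y)$ and $\langle x^*,y-x\rangle\ge0$ imply $\langle y^*,y-x\rangle\ge0$;

ii) *cyclically pseudomonotone* [8] if, whenever all the numbers $\langle x_i^*,x_{i+1}-x_i\rangle$ along a cycle are nonnegative, they all vanish.

Two maps are *equivalent*, $T\sim S$, if they have the same domain and the same zeros, and generate the same open rays at all other points. Among the pseudomonotone maps equivalent to a pseudomonotone $T$ there is a largest one, $\hat T$ [14]. Such a $T$ is *pseudomonotone$_*$* [15] if $\langle x^*,y-x\rangle=\langle y^*,y-x\rangle=0$, with $x^*\in T(x)$ and $y^*\in T(y)$, forces $x^*\in\hat T(y)$ and $y^*\in\hat T(x)$. For single-valued maps this notion goes back to [6].

Let $f:\Omega\to\mathbb{R}$ be locally Lipschitz, with Clarke derivative $f^\circ$ and subdifferential $\partial^\circ f$ [4]. It is *pseudoconvex* if

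$$f(p)<f(x)\quad\Longrightarrow\quad f^\circ(x,p-x)<0. \tag{1}$$

In this case the description of $\hat T$ recalled in [3, Section 3] becomes

$$\widehat{\partial^\circ f}(x)=\begin{cases}N(x,\operatorname{argmin}f),&\text{if }x\in\operatorname{argmin}f,\\ \bigcup_{r>0}r\,\partial^\circ f(x),&\text{otherwise,}\end{cases} \tag{2}$$

where $N$ denotes the normal cone.

**Definition 1.2.** A *potential* of $T$ is a locally Lipschitz pseudoconvex function $f$, defined on an open convex set containing $D(T)$, such that $T(x)\subseteq\widehat{\partial^\circ f}(x)$ for all $x\in D(T)$.

The subdifferential of a locally Lipschitz pseudoconvex function is cyclically pseudomonotone [8], maximal in a suitable sense [14], and pseudomonotone$_*$ [15]. Castellani and Giuli [3] showed that the last statement fails for the stronger multivalued definition of [6]. They also used the map (2) to describe the solution set of a pseudoconvex program. All these results start from a function. The converse question is which maps have a potential.

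For finite maps, Afriat's theorem [1] shows that cyclic pseudomonotonicity suffices. Single-valued maps satisfying regularity assumptions have been studied in connection with revealed preferences [5, 7, 9, 18], and integration for the lower subdifferential was studied in [2]. The closest general result is due to De Pascale and Pegon. After treating regular nonvanishing fields in [11], they proved in [12] that every cyclically quasimonotone map on a separable Banach space lies in the normal cone operator of a lower semicontinuous quasiconvex function. They also identified the maximal maps in finite dimension. Their functions need not be locally Lipschitz or pseudoconvex, and Examples 2.3 and 4.2 show that the two properties together cannot be had under the same hypothesis.

We determine the hypothesis which gives both, with no separability assumption. In Section 2 we introduce maps with *bounded gain*. Among maps with relatively compact domain, these are exactly the ones with a Lipschitz potential on $\mathbb{X}$ (Theorem 2.6). Section 3 contains the main result: a pseudomonotone map with open convex domain has a potential if and only if it has *$\sigma$-bounded gain* (Theorem 3.5). This gives an intrinsic description of all the maps (2) (Corollary 3.6). Section 4 treats single-valued maps. We do not give a characterization for domains which are neither relatively compact nor open and convex.

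Chains with small total error are used to construct Lipschitz Lyapunov functions in dynamics; see [13]. The passage from cyclic pseudomonotonicity to bounded gain is modelled on the strengthening of the no-arbitrage condition in finance [10]. Our gluing argument borrows transverse measures from foliation theory.

## 2. The concept of bounded gain

A real function $h$ on a subset of $\mathbb{X}$ is *$T$-increasing* if $h(y)\ge h(x)$ whenever $x,y$ belong to that subset, $x^*\in T(x)$ and $\langle x^*,y-x\rangle\ge0$. The first lemma shows, in particular, that potentials are $T$-increasing.

**Lemma 2.1.** *Let $f:\Omega\to\mathbb{R}$ be locally Lipschitz and pseudoconvex.*

i) *We have $x^*\in\widehat{\partial^\circ f}(x)$ if and only if $f\ge f(x)$ on $\{y\in\Omega:\langle x^*,y-x\rangle\ge0\}$ and $\langle x^*,z-x\rangle\le0$ for every minimizer $z$.*

ii) *Near a point which is not a minimizer, the norms of the subgradients are bounded away from zero.*

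iii) *Let $u\in\widehat{\partial^\circ f}(x)$, $\|u\|=1$, $B(y,r)\subseteq\Omega$ and $d=\langle u,y-x\rangle$. If $-r<d<0$ and $f$ is $L$-Lipschitz on $B(y,r)$, then $f(y)\ge f(x)+Ld$. If $d>0$ and all subgradients on $B(y,r)$ have norm at least $c>0$, then $f(y)\ge f(x)+c\min\{d,r\}$.*

**Proof.** At a minimizer $x$, statement i) is (2). At any other point, necessity follows from (1). Conversely, if $x$ minimizes $f$ on the half-space, the necessary optimality condition gives $rx^*\in\partial^\circ f(x)$ for some $r\ge0$, and (1) excludes $r=0$.

Statement ii) follows from (1) and the upper semicontinuity of $f^\circ$.

For iii), note that $f\ge f(x)$ on $H\cap\Omega$, where $H=\{w:\langle u,w-x\rangle\ge0\}$. If $d<0$, the distance from $y$ to $H$ is $|d|$, which gives the first estimate. If $0<s<\min\{d,r\}$, the closed ball of radius $s$ about $y$ lies in $H\cap\Omega$. Suppose $f(y)-f(x)<c's$ for some $c'<c$. Ekeland's principle gives an interior point $w$ of that ball which minimizes $f+c'\|\cdot-w\|$ on it. Then $\partial^\circ f(w)$ has an element of norm at most $c'$, a contradiction. $\square$

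A Lipschitz curve $\gamma$ is a *level curve* of $T$ if, for almost every $s$, the derivative $\gamma'(s)$ exists and $(\gamma(s),\gamma'(s))$ is a limit of pairs $(w_j,\xi_j)$ with $\langle w_j^*,\xi_j\rangle=0$ for some $w_j^*\in T(w_j)$. For a curve in the domain of a continuous single-valued map $F$, this means $\langle F(\gamma),\gamma'\rangle=0$ almost everywhere.

**Lemma 2.2.** *A locally Lipschitz $T$-increasing function $h$ on an open set is constant along every level curve in that set.*

**Proof.** For small $|t|$ and large $j$ we have $h(w_j+t\xi_j)\ge h(w_j)$. Hence $h(\gamma(s)+t\gamma'(s))\ge h(\gamma(s))$ for small $t$ of either sign. The Lipschitz function $h\circ\gamma$ therefore has derivative zero almost everywhere. $\square$

The literal analogue of Rockafellar's theorem fails, even locally.

**Example 2.3.** Let $a:\mathbb{R}\to(0,+\infty)$ be continuous and nonincreasing. For $x\in\mathbb{R}^2$ let $s(x)$ be the unique solution of

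$$x_2=s-a(s)x_1^2 .$$

The right-hand side grows with $s$ at rate at least one, so $s(\cdot)$ is locally Lipschitz. Define $F(x)=(2a(s(x))x_1,\,1)$.

*Monotonicity properties of $F$.* The set $\{s\le t\}$ is the strictly convex region below a parabola, and $F$ is its outer normal. Thus $y\ne x$ and $\langle F(x),y-x\rangle\ge0$ imply $s(y)>s(x)$. It follows that $F$ is cyclically pseudomonotone and pseudomonotone$_*$. Since $F$ is continuous, $\hat F$ has no proper pseudomonotone extension [14].

*Nonexistence of a potential.* Suppose that $F$ has a potential $f$ on a disc about the origin. There is no minimizer $z$, since $x=z-\tau F(z)$ would violate Lemma 2.1 i) for small $\tau>0$. Fix a small $b>0$ and put $y_t=(b,t-a(t)b^2)$. Lemma 2.2 gives $f(y_t)=f(0,t)$. By Lemma 2.1 ii) and iii), there are $c,L>0$ such that, for $t<t'$ near zero,

$$c\,(a(t)-a(t'))\le f(y_{t'})-f(y_t)=f(0,t')-f(0,t)\le L(t'-t).$$

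So $a$ is Lipschitz near zero. For $a(t)=\exp(-\operatorname{sign}(t)|t|^\alpha)$ with $0<\alpha<1$, the field $F$ is therefore locally $\alpha$-Hölder and has no potential near the origin.

To identify the obstruction we measure the terms of a cycle. A *step* from $x$ to $y$ consists of points $x,y\in D(T)$ and a nonzero $x^*\in T(x)$. Its *height* is

$$d=\frac{\langle x^*,y-x\rangle}{\|x^*\|}.$$

The step is *ascending* if $d>0$ and *descending* if $d<0$. A *chain* is a finite sequence of consecutive steps, with heights $d_0,\dots,d_{m-1}$; we allow the empty chain at a point. Its *gain* is $\sum_i\max\{d_i,0\}$ and its *loss* is $\sum_i\max\{-d_i,0\}$.

**Definition 2.4.** The map $T$ has *bounded gain* if for every $\delta>0$ there is $\varepsilon>0$ with the following property: each chain with $d_0\ge\delta$ and loss at most $\varepsilon$ has gain at most $1/\varepsilon$ and does not end in $Z(T)$.

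Bounded gain implies cyclic pseudomonotonicity. Indeed, a cycle violating Definition 1.1 ii) either leads to a zero without loss or can be repeated to produce arbitrarily large gain. For a map with finite graph the two properties coincide: a chain with sufficiently small loss has no descending step, so it can neither repeat an ascending step nor reach a zero after one.

The following construction turns bounds on chains into functions. Fix a set $A$ with $Z(T)\subseteq A\subseteq D(T)$. Suppose that some descending steps are declared *allowed* and some ascending steps are declared *counted*. Consider the chains starting at $x$ which have loss at most $s$ and whose descending steps are all allowed. If one of them ends in $A$, put $\Gamma(x,s)=+\infty$. Otherwise let $\Gamma(x,s)$ be the supremum, over these chains, of the total height of the counted steps. Define

$$v(x)=\int_0^1e^{-\Gamma(x,s)}\,ds. \tag{3}$$

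**Lemma 2.5.** *The function $v:D(T)\to[0,1]$ is $T$-increasing and vanishes on $A$. For a step of height $d$ from $x$ to $y$,*

$$v(y)\ge(1+d)v(x)\ \text{ if it is counted},\qquad v(y)\ge v(x)+d\ \text{ if it is allowed}.$$

**Proof.** The empty chain shows that $v=0$ on $A$, which also settles the case $x^*=0$ in the definition of a $T$-increasing function. Now prepend the given step to the chains starting at $y$. If $d\ge0$ we get $\Gamma(x,s)\ge\Gamma(y,s)$, hence $v(y)\ge v(x)$. If the step is counted we get $\Gamma(x,s)\ge d+\Gamma(y,s)$, hence $v(y)\ge e^dv(x)$. If it is allowed we get $\Gamma(x,s+|d|)\ge\Gamma(y,s)$, hence

$$v(x)\le|d|+\int_{|d|}^{1+|d|}e^{-\Gamma(x,s)}\,ds\le|d|+v(y).\qquad\square$$

**Theorem 2.6.** *Let $D(T)$ be nonempty and relatively compact. The following are equivalent:*

i) *$T$ has bounded gain;*

ii) *$T$ has a Lipschitz potential on $\mathbb{X}$;*

iii) *$T$ has a potential on an open convex set containing the closure of $D(T)$.*

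*Moreover, i) implies ii) whenever $D(T)$ is bounded.*

**Proof.** Clearly ii) implies iii).

*iii) implies i).* Let $f$ be a potential, let $K$ be the closure of $D(T)$, and fix $\delta>0$. By Lemma 2.1 i), the endpoint $y$ of a step of height at least $\delta$ is at distance at least $\delta$ from every minimizer. By compactness there are $t>\inf f$ and $\tau>0$ such that $f(y)\ge t+\tau$ for all these endpoints.

Again by compactness, there are $r,L,c>0$ such that $f$ is defined and $L$-Lipschitz on $B(y,r)$ for each $y\in K$, and its subgradients there have norm at least $c$ if $f(y)\ge t$.

Take a chain $x_0,\dots,x_m$ with $d_0\ge\delta$ and loss less than $\min\{r,\tau/L\}$. Lemma 2.1 shows that $f(x_i)\ge t$ for $i\ge1$. Thus $x_m$ is not a minimizer, and so it is not a zero of $T$. Summing the estimates of the same lemma gives

$$c\sum_{d_i>0}\min\{d_i,r\}\le\max_Kf-\min_Kf+\tau .$$

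Since every height is at most $\operatorname{diam}K$, the gain is bounded independently of the chain.

*i) implies ii).* Assume only that $R=\operatorname{diam}D(T)$ is finite. Define $v$ by (3) with $A=Z(T)$, allowing all descending steps and counting all ascending ones.

For $\delta>0$ let $\eta(\delta)$ be the infimum of $v$ over the endpoints of steps of height at least $\delta$, or $1$ if there are none. If $\varepsilon\le1$ is given by Definition 2.4, then $\eta(\delta)\ge\varepsilon e^{-1/\varepsilon}$. Hence $\eta$ is positive and nondecreasing. Put

$$\omega(t)=\frac1{1+R}\int_0^{\max\{t,0\}}\eta(\delta)\,d\delta .$$

This function is convex and $1$-Lipschitz. It is positive for $t>0$, and $\omega\le\eta$ on $(0,R]$.

Let $(x,u)$ range over the pairs with $u=x^*/\|x^*\|$ and $0\ne x^*\in T(x)$. Define

$$\ell_{x,u}(z)=v(x)+\min\{\langle u,z-x\rangle,\ v(x)\langle u,z-x\rangle\},$$

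$$f_1(z)=\sup_{(x,u)}\omega(\langle u,z-x\rangle),\qquad f_2(z)=\sup_{(x,u)}\max\{\ell_{x,u}(z),0\},\qquad f=\max\{f_1,f_2\},$$

where empty suprema are zero. These functions are finite and $1$-Lipschitz. Lemma 2.5 and the choice of $\omega$ give $f\le v$ on $D(T)$. Equality holds there, because $\ell_{x,u}(x)=v(x)$ and $v=0$ on $Z(T)$.

We check (1) for $f_2$. Suppose $f_2(z)-f_2(p)=4\gamma>0$. On $B(z,\gamma)$, the function $f_2$ is the supremum of those $\ell_{x,u}$ for which $\ell_{x,u}(z)>f_2(p)+2\gamma$. Each of them satisfies

$$\langle u,z-p\rangle>2\gamma,\qquad v(x)>\frac{2\gamma}{1+R_z},\qquad\text{where }R_z=\sup_{x\in D(T)}\|z-x\|.$$

As a function of $\langle u,\cdot\rangle$, $\ell_{x,u}$ has slope at least $v(x)$. So all these functions decrease in the direction $p-z$ at rate at least $4\gamma^2/(1+R_z)$, and $f_2^\circ(z,p-z)<0$.

The function $f_1$ is convex, and (1) is preserved by finite maxima. Thus $f$ is pseudoconvex.

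Finally, zeros of $T$ minimize $f$. For each pair $(x,u)$ we have $f(z)\ge f(x)$ when $\langle u,z-x\rangle\ge0$. The inequality is strict when $\langle u,z-x\rangle>0$: use $\ell_{x,u}$ if $v(x)>0$, and $f_1$ if $v(x)=0$. By Lemma 2.1 i), $f$ is a potential. $\square$

## 3. The pseudoconvex nonsmooth integration problem

In this section $T$ is pseudomonotone and $D(T)=\Omega$. Its set of *Minty points* is

$$M=\{z\in\Omega:\ \langle x^*,z-x\rangle\le0\ \text{ for all }x\in\Omega,\ x^*\in T(x)\}.$$

This set is closed in $\Omega$ and contains $Z(T)$.

The slopes of a potential need not be uniformly bounded from above or from below, so Definition 2.4 has to be localized. A step from $x$ to $y\ne x$ lies *inside* a set if that set contains $B(y,2\|y-x\|)$.

**Definition 3.1.** A pair of open sets $U\subseteq\Omega$, $V\subseteq\Omega\setminus M$ is *admissible* if there is $\varepsilon>0$ with the following property. Whenever a chain starts in $V$, has all its descending steps inside $U$, and has loss at most $\varepsilon$,

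i) it does not end in $M$;

ii) its ascending steps inside $V$ have total height at most $1/\varepsilon$.

The map $T$ has *$\sigma$-bounded gain* if there are admissible pairs $(U_k,V_k)$ such that $U_k$ increases to $\Omega$ and $V_k$ increases to $\Omega\setminus M$.

Admissibility is preserved when $U$ and $V$ are shrunk. In $\mathbb{R}^n$ the condition therefore says that $(U,V)$ is admissible whenever $U$ and $V$ have compact closure in $\Omega$ and $\Omega\setminus M$, respectively. The steps which do not descend may go anywhere in $\Omega$. Example 4.2 shows that this freedom is essential.

Three lemmas precede the main theorem.

**Lemma 3.2.** *Let $f:\Omega\to\mathbb{R}$ be locally Lipschitz and $T$-increasing. If $0\notin\partial^\circ f(x)$ for every $x\notin M$, then $f$ is a potential of $T$.*

**Proof.** If $w\in[x,y]$ and $w^*\in T(w)$, then one of $\langle w^*,x-w\rangle$ and $\langle w^*,y-w\rangle$ is nonnegative. Hence $f$ is quasiconvex.

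Let $z\in M$ and $y\in\Omega$. For $w$ in the open segment $(z,y)$ we have $\langle w^*,y-w\rangle\ge0$, so $f(y)\ge f(w)$. Letting $w\to z$ shows that $z$ is a minimizer. Therefore $M=\operatorname{argmin}f$.

Suppose $f(p)<f(x)$. Then $x\notin M$, and there is $e$ with $f^\circ(x,-e)<0$. For small $s>0$ the point $q=p+se$ satisfies $f(q)<f(x)$. Quasiconvexity and continuity give $f^\circ(x,q-x)\le0$, whence

$$f^\circ(x,p-x)\le f^\circ(x,q-x)+sf^\circ(x,-e)<0 .$$

Thus $f$ is pseudoconvex, and Lemma 2.1 i) applies. $\square$

**Lemma 3.3.** *Let $\Omega$ be covered by open subsets $O_\alpha$ carrying continuous $T$-increasing functions $g_\alpha$ whose differences are locally constant on the overlaps. Then there is a continuous $T$-increasing $g:\Omega\to\mathbb{R}$ such that each $g-g_\alpha$ is locally constant.*

**Proof.** Since $\Omega$ is simply connected, continuation along paths gives a function $g$ with each $g-g_\alpha$ locally constant. Suppose $x^*\in T(x)$ and $\langle x^*,y-x\rangle\ge0$. By pseudomonotonicity, $\langle w^*,y-x\rangle\ge0$ for $w\in(x,y)$ and $w^*\in T(w)$. Thus $g(w+s(y-x))\ge g(w)$ for small $s>0$. Being continuous, $g$ is nondecreasing along $[x,y]$. $\square$

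The third lemma constructs level curves without any continuity assumption on $T$. Its hypothesis is that, for some $e\in\mathbb{X}$ and $\delta>0$ with $B(x,\delta)\subseteq\Omega$,

$$\langle w^*,e\rangle\ge\delta\|w^*\|>0\qquad\text{for all }w\in B(x,\delta),\ w^*\in T(w). \tag{4}$$

**Lemma 3.4.** *Assume (4). There is a ball $B$ centred at $x$ such that the following statements hold for every $T$-increasing $h:\Omega\to\mathbb{R}$ and all $y,y'\in B$.*

i) *If $h(y')<h(y)$, then $B(x,\delta)$ contains a level curve*

$$\gamma(s)=(1-s)y+sy'+\beta(s)e,\quad 0\le s\le1,\qquad\text{with }\beta(0)\le0\le\beta(1).$$

ii) *If $\varphi$ is $T$-increasing and Lipschitz on $B(x,\delta)$, then*

$$\varphi(y)<\varphi(y')\quad\Longrightarrow\quad h(y)\le h(y'). \tag{5}$$

**Proof.** Choose $r>0$ with $r\delta/2+2r\|e\|<\delta$ and let $B=B(x,r\delta/2)$. Suppose $h(y')<h(y)$. Put $w(s,\tau)=(1-s)y+sy'+\tau e$ and

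$$\beta(s)=\sup\{\tau\in[-2r,2r]:\ h(w(s,\tau))<h(y)\}.$$

Since $\|y'-y\|\le r\delta$, condition (4) gives $h(w(s,-r))\le h(y')$, and also $h(w(s,\tau))\ge h(y)$ for $r\le\tau\le2r$. Hence $|\beta|\le r$. Moreover $h$ is nondecreasing in the direction $e$, so $\beta(0)\le0\le\beta(1)$.

Fix $s$. Take $\tau_j\downarrow\beta(s)$ with $\tau_j>\beta(s)$, and let $w_j=w(s,\tau_j)$ and $w_j^*\in T(w_j)$. Put

$$\sigma_j=-\frac{\langle w_j^*,y'-y\rangle}{\langle w_j^*,e\rangle}\in[-r,r].$$

We may assume $\sigma_j\to\sigma$. If $h(w(s',\tau'))<h(y)$, then $h(w(s',\tau'))<h(w_j)$, and so $\langle w_j^*,w(s',\tau')-w_j\rangle<0$. This reads $\tau'<\tau_j+\sigma_j(s'-s)$. Consequently

$$\beta(s')\le\beta(s)+\sigma(s'-s)\qquad\text{for all }s'\in[0,1].$$

As $s$ is arbitrary, $\beta$ is concave and $r$-Lipschitz, and $\sigma=\beta'(s)$ at interior points of differentiability. The pairs $(w_j,\ y'-y+\sigma_je)$ show that $\gamma$ is a level curve. This proves i).

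In the same situation, (4) and Lemma 2.2 give $\varphi(y')\le\varphi(\gamma(1))=\varphi(\gamma(0))\le\varphi(y)$. This is the contrapositive of (5). $\square$

Lemma 3.4 lets us regard $T$-increasing functions, locally, as functions of one variable. A *chart* is a pair $(B,\varphi)$, where $B\subseteq\Omega$ is a ball and $\varphi:\Omega\to\mathbb{R}$ is $T$-increasing, continuous on $B$ and without local extrema in $B$. We also require (5) to hold on $B$ for every $T$-increasing $h:\Omega\to\mathbb{R}$. Then $I=\varphi(B)$ is an open interval, and every smaller ball gives a chart.

Given such an $h$, choose $y_t\in B$ with $\varphi(y_t)=t$ for each $t\in I$. We say that $\theta(t)=h(y_t)$ *represents* $h$. By (5), $\theta$ is nondecreasing and

$$\theta(t-)\le h(y)\le\theta(t+)\qquad\text{if }y\in B,\ \varphi(y)=t. \tag{6}$$

The Stieltjes measure $\mu_h$ of $\theta$ is therefore independent of the points $y_t$, and shrinking $B$ merely restricts it.

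Each $y\in B$ is a limit of points where $\varphi$ is smaller, and also of points where it is larger. So if $h$ is continuous on $B$, then (6) shows that $\theta$ is continuous and $h=\theta\circ\varphi$ on $B$. In particular, two charts on the same ball differ by an increasing homeomorphism of intervals, which carries one measure $\mu_h$ to the other.

Suppose that a family of charts carries atomless positive Radon measures which correspond to each other under these local changes of chart. If $\Theta$ is a primitive of the measure of $(B,\varphi)$, then $\Theta\circ\varphi$ is continuous and $T$-increasing on $B$. We call it a *local primitive*. Differences of local primitives are locally constant, as Lemma 3.3 requires.

**Theorem 3.5.** *Let $\mathbb{X}$ be a Banach space and let $T$ be a pseudomonotone map with open convex domain $\Omega$. Then $T$ has a potential on $\Omega$ if and only if it has $\sigma$-bounded gain. Every potential on $\Omega$ has $M$ as its set of minimizers.*

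**Proof.** *Necessity.* Let $f$ be a potential. Its minimizers belong to $M$ by Lemma 2.1 i). If $f(p)<f(z)$, then $f^\circ(x,p-z)<0$ at $x=z+t(p-z)$ for small $t>0$. Thus $\langle x^*,z-x\rangle>0$ for $x^*\in T(x)$, and $z\notin M$. Hence $M=\operatorname{argmin}f$.

Let $t_k$ decrease strictly to $\inf f$. Let $U_k$ be the set of points near which $f$ is $k$-Lipschitz, and let $V_k$ be the interior of

$$\{x\in\Omega:\ t_k<f(x)<k,\ \operatorname{dist}(0,\partial^\circ f(x))\ge1/k\}.$$

These sets increase to $\Omega$ and, by Lemma 2.1 ii), to $\Omega\setminus M$.

Consider a chain which starts in $V_k$, descends only inside $U_k$, and has loss at most $\varepsilon$. By Lemma 2.1, $f$ stays above $t_k-k\varepsilon$ along it, and this exceeds $\inf f$ for small $\varepsilon$. Let $G$ be the total height of the ascending steps inside $V_k$. If $G>0$, summing the estimates of Lemma 2.1 up to the last such step gives $G/k-k\varepsilon\le k-t_k$. So $(U_k,V_k)$ is admissible.

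*Functions adapted to one pair.* Conversely, let $(U_k,V_k)$ be as in Definition 3.1, with constants $\varepsilon_k\le1$. We may assume $V_k\subseteq U_k$. Define $v_k$ by (3) with $A=M$, allowing the descending steps inside $U_k$ and counting the ascending steps inside $V_k$. Then $v_k\ge c_k:=\varepsilon_ke^{-1/\varepsilon_k}$ on $V_k$.

For $x,y$ near a given point of $U_k$, Lemma 2.5 gives $v_k(y)\ge v_k(x)-\|y-x\|$. This also holds if $T(x)=\{0\}$, since then $v_k(x)=0$. Put

$$h_k=\frac{1}{c_k}\max\Big\{v_k-\frac{c_k}{2},\,0\Big\}.$$

This function is $T$-increasing on all of $\Omega$ and has two further properties:

(a) it is locally $(1/c_k)$-Lipschitz on $U_k$ and vanishes near $M\cap U_k$;

(b) $h_k(y)\ge h_k(x)+d$ for each ascending step from $x$ to $y$ of height $d$ inside $V_k$.

Outside $U_k$ the function $h_k$ may be discontinuous, so we cannot simply add these functions.

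*Existence of charts.* Let $x\in V_k$. Since $x\notin M$, there is $p^*\in T(p)$ with $\langle p^*,x-p\rangle>0$. Pseudomonotonicity gives $\langle q^*,x-q\rangle>0$ for $q\in(p,x)$ and $q^*\in T(q)$. For $q$ close to $x$, property (b) yields $h_k(q)<h_k(x)$.

Put $e=x-q$. By continuity at $q$ and at $x$, for small $\delta>0$ we have $h_k(w-e-b)<h_k(w)$ whenever $w\in B(x,\delta)$ and $\|b\|\le\delta$. Hence $\langle w^*,e+b\rangle>0$ for all $w^*\in T(w)$ and all such $b$, which proves (4).

Since $V_k\subseteq V_m$ for $m\ge k$, property (b) now gives, on a sufficiently small ball $B$ about $x$,

$$h_m(y+te)-h_m(y)\ge\delta t\qquad(m\ge k,\ t>0,\ \ y,\,y+te\in B). \tag{7}$$

By Lemma 3.4, $(B,h_k)$ is a chart after shrinking $B$. Thus charts cover $\Omega\setminus M$.

*The infimum of the measures.* Fix $k$. In each chart define

$$\nu_k=\inf_{m\ge k}\mu_{h_m},$$

the greatest lower bound in the lattice of positive measures. This operation commutes with restriction and with homeomorphisms, so these measures correspond under changes of chart. They have no atoms, because near each point some $h_m$ with $m\ge k$ is continuous.

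Each point of $M$ lies in a ball on which some $h_m$ with $m\ge k$ vanishes. The measure $\nu_k$ is zero in every chart contained in that ball. We may therefore apply Lemma 3.3 to the local primitives of $\nu_k$, together with the zero function on these balls. We obtain a continuous $T$-increasing function $g_k$ on $\Omega$, which we normalize to vanish at a fixed point $x_0$.

Let $m\ge k$. In a chart contained in $U_m$, the inequality $\nu_k\le\mu_{h_m}$ gives $|g_k(y)-g_k(y')|\le|h_m(y)-h_m(y')|$. Near $M$ the function $g_k$ is locally constant. Therefore

$$g_k\ \text{ is locally }(1/c_m)\text{-Lipschitz on }U_m\ \text{ for every }m\ge k. \tag{8}$$

We next show that $g_k$ has no stationary point in $V_k$. Let $x\in V_k$ and use the chart $(B,h_k)$ constructed above. Near the value $h_k(x)$ we may choose the points $y_t$ on the line $x+\mathbb{R}e$. By (7) and (a), all the measures $\mu_{h_m}$ with $m\ge k$ dominate $\delta c_k/\|e\|$ times Lebesgue measure on one interval about $h_k(x)$. Hence so does $\nu_k$. Using (7) once more, with $m=k$, we get

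$$g_k(y+te)-g_k(y)\ge\frac{\delta^2c_k}{\|e\|}\,t \tag{9}$$

for $y$ near $x$ and small $t>0$.

*The potential.* Define

$$f=\sum_{k\ge1}2^{-k}c_k\,g_k .$$

By (8), the $k$-th term is locally $2^{-k}$-Lipschitz on $U_m$ when $k\ge m$. The finitely many earlier terms also have uniform local Lipschitz constants on $U_m$. Each segment $[x_0,x]$ lies in some $U_m$, so the series converges and $f$ is locally Lipschitz. Clearly $f$ is $T$-increasing.

If $x\notin M$, choose $k$ with $x\in V_k$. By (4), all the terms are nondecreasing in the direction $e$ near $x$. Then (9) gives $f^\circ(x,-e)<0$. By Lemma 3.2, $f$ is a potential. $\square$

The description of the subdifferentials follows. Their maximality is known from [14]; we include the short argument.

**Corollary 3.6.** *A map $T$ with open convex domain $\Omega$ equals $\widehat{\partial^\circ f}$ for some locally Lipschitz pseudoconvex $f:\Omega\to\mathbb{R}$ if and only if it is pseudomonotone, has $\sigma$-bounded gain, and has no proper pseudomonotone extension with domain $\Omega$.*

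*Consequently, a pseudomonotone map $T$ with domain $\Omega$ is equivalent to the Clarke subdifferential of such a function if and only if $\hat T$ has these properties.*

**Proof.** Under these conditions Theorem 3.5 gives $T\subseteq\widehat{\partial^\circ f}$, and maximality gives equality.

Conversely, $\widehat{\partial^\circ f}$ has $\sigma$-bounded gain by the same theorem. Let $S$ be a pseudomonotone extension of it with domain $\Omega$, and let $x^*\in S(x)$. If $\langle x^*,y-x\rangle\ge0$, then every subgradient on $(x,y)$ is nonnegative on $y-x$. Lebourg's mean value theorem gives $f(y)\ge f(x)$. If $z$ is a minimizer, then $0\in S(z)$, so $\langle x^*,z-x\rangle\le0$. By Lemma 2.1 i), $x^*\in\widehat{\partial^\circ f}(x)$.

The last assertion holds because two pseudomonotone maps are equivalent exactly when their largest representatives coincide. $\square$

For these maps, the variational inequality on any closed convex $C\subseteq\Omega$ has the same solutions as the minimization of $f$ on $C$ [3, Lemma 3.4]. Its solution set is therefore described by [3, Theorem 3.5].

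## 4. The single-valued case

The obstruction of Example 2.3 disappears for locally Lipschitz fields. The local part of the next proof uses differential equations in plane sections, a classical device in consumer theory; compare [9, 18].

**Theorem 4.1.** *Let $F:\Omega\to\mathbb{X}^*$ be locally Lipschitz, nowhere zero and cyclically pseudomonotone. Then every compact $K\subseteq\Omega$ has an open convex neighbourhood on which $F$ has a potential. In particular, $F|_K$ has bounded gain.*

**Proof.** Passing to the closed convex hull, which is compact and contained in $\Omega$, we may assume that $K$ is convex.

*Lipschitz charts.* Fix $x\in\Omega$. By continuity, (4) holds on a ball on which $F$ is Lipschitz and bounded away from zero. Fix a small $r>0$. Let $\varphi(y)$ be the supremum of the $s\in[-r,r]$ such that a chain without loss leads from $x+se$ to $y$, or $-r$ if there is no such $s$. Then $\varphi$ is $F$-increasing on $\Omega$. Cyclic pseudomonotonicity gives $\varphi(x+se)=s$ for $|s|\le r$.

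For $y$ near $x$, the curve $\gamma(t)=(1-t)y+tx+\beta(t)e$ is a level curve exactly when

$$\beta'(t)=\frac{\langle F(\gamma(t)),y-x\rangle}{\langle F(\gamma(t)),e\rangle}. \tag{10}$$

The right-hand side is Lipschitz in $(\beta,y)$. Let $\pi(y)=\beta(1)$ for the solution with $\beta(0)=0$. Then $\pi(y+\tau e)$ is the final value of the solution of (10) with $\beta(0)=\tau$. By Gronwall's inequality, $\pi$ is Lipschitz near $x$ and grows at a positive linear rate in the direction $e$.

We claim that $\varphi=\pi$ near $x$. If $\varphi(y)>\pi(y)$, choose $s$ between these numbers and close to $\pi(y)$. Lemma 3.4 i), applied to $y$ and $x+se$, gives a solution of (10) which starts at or below $0$ and ends at or above $s$. This contradicts uniqueness for (10). The case $\varphi(y)<\pi(y)$ is excluded in the same way, with the two points exchanged. By Lemma 3.4 ii), $\varphi$ defines a chart about $x$.

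*Gluing finitely many charts.* Cover $K$ by such charts $(B_j,\varphi_j)$, $1\le j\le N$. The Lipschitz and growth estimates show that all local changes of chart are bi-Lipschitz with a common constant $\kappa\ge1$.

Call $(j,t)$ and $(j',t')$ *adjacent* if some $y\in B_j\cap B_{j'}$ has $\varphi_j(y)=t$ and $\varphi_{j'}(y)=t'$. Let $\theta_{ij}$ represent $\varphi_i$ in the $j$-th chart. If a path of $l$ adjacencies leads from $(i,t_0)$ to $(j,t)$, then $\theta_{ij}(t)=t_0$ and $\theta_{ij}$ is $\kappa^l$-Lipschitz near $t$. This follows from (6) by induction on $l$.

In particular, a path which returns to the same chart returns to the same value. Shortest paths therefore have length less than $N$.

Let $J_{ij}$ be the set of $t\in\varphi_j(B_j)$ such that $(j,t)$ is connected to some $(i,t_0)$ by a path, possibly of length zero. This set is open, since changes of chart are local homeomorphisms. In the $j$-th chart take the measure

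$$\sum_{i=1}^N\mu_{\varphi_i}\big|_{J_{ij}} .$$

Its density lies between $1$ and $N\kappa^N$, and these measures correspond under changes of chart. Apply Lemma 3.3 to their local primitives on an open convex neighbourhood of $K$ contained in $\bigcup_jB_j$. The resulting function is locally Lipschitz, $F$-increasing and has no stationary point. It is a potential by Lemma 3.2. The last assertion follows from Theorem 2.6. $\square$

Example 2.3 shows that no Hölder exponent below one suffices in Theorem 4.1. Compactness cannot be dropped either. The next example adapts a known obstruction to first integrals of plane foliations [16] to convex level curves.

**Example 4.2.** Consider the convex function $\psi(s)=e^{1/(1-s)}+e^{1/(1+s)^2}$ on $(-1,1)$, and define

$$F(x_1,x_2)=\begin{cases}\dfrac{(-1,\psi'(x_2))}{\sqrt{1+\psi'(x_2)^2}},&\text{if }|x_2|<1,\\[2mm] (0,\operatorname{sign}x_2),&\text{if }|x_2|\ge1.\end{cases}$$

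Since $1/\psi'$ vanishes to infinite order at $\pm1$, this is a $C^\infty$ unit field on $\mathbb{R}^2$.

*Cyclic pseudomonotonicity of $F$.* Put $g(x)=\arctan(\psi(x_2)-x_1)$ if $|x_2|<1$, and $g(x)=\pi/2+|x_2|-1$ otherwise. The level sets of $g$ bound its sublevel sets, which are convex with outer normal $F$. Thus $\langle F(x),y-x\rangle\ge0$ implies $g(y)\ge g(x)$, and strict inequality implies strict inequality. So $F$ is cyclically pseudomonotone. By Theorem 4.1 it has a potential on every disc, and hence it is pseudomonotone$_*$.

*Nonexistence of a global potential.* A potential $f$ on $\mathbb{R}^2$ would have no minimizer, as in Example 2.3. For small $b>0$, choose a small $a>0$ with $\psi(1-a)=\psi(-1+b)$. Then $a/b^2\to1$ as $b\to0$. The points $(0,1-a)$ and $(0,-1+b)$ lie on one level curve, so $f$ takes the same value at both. Letting $b\to0$ gives $f(0,1)=f(0,-1)$. By Lemma 2.1, there are $c,L>0$ with

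$$cb\le f(0,-1)-f(0,-1+b)=f(0,1)-f(0,1-a)\le La,$$

which is impossible for small $b$. Thus bounded gain on all compact sets does not imply $\sigma$-bounded gain.

We finish with differentiable potentials in $\mathbb{R}^n$, for which a stronger condition is needed. In Example 2.3, if $a$ is locally Lipschitz, then $s(\cdot)$ is a potential by Lemma 3.2. But a $C^1$ potential satisfies $f(1,t-a(t))=f(0,t)$, and the implicit function theorem then forces $a$ to be $C^1$.

The stronger condition records where gains and losses occur. Given $F:\Omega\to\mathbb{R}^n$, associate with each cycle the signed measure

$$\sum_i\langle F(x_i),x_{i+1}-x_i\rangle\,\delta_{(x_i,x_{i+1})}$$

on $\Omega\times\Omega$, where $\delta_{(x,y)}$ is a Dirac mass. Let $\mathcal K$ be the convex cone generated by these measures and by all the measures $-\delta_{(x,y)}$. We give the space of finitely supported measures the weak topology induced by $C(\Omega\times\Omega)$. The separation argument below follows Kreps [17].

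**Theorem 4.3.** *Let $\Omega\subseteq\mathbb{R}^n$ be open and convex, and let $F:\Omega\to\mathbb{R}^n$ be continuous. There is a pseudoconvex $f\in C^1(\Omega)$ with $F\sim\nabla f$ if and only if $\delta_{(x,x)}$ lies outside the closure of $\mathcal K$ whenever $F(x)\ne0$.*

**Proof.** Let $P$ be the polar cone of $\mathcal K$. A continuous function $\Lambda$ belongs to $P$ if and only if $\Lambda\ge0$ and there is $h:\Omega\to\mathbb{R}$ with

$$h(y)-h(x)\ge\Lambda(x,y)\langle F(x),y-x\rangle\qquad\text{for all }x,y\in\Omega. \tag{11}$$

One implication follows by summing along cycles. For the other, we use Rockafellar's construction: let $h(y)$ be the supremum of the sums of the right-hand sides along finite sequences from a fixed point to $y$. Closing each sequence to a cycle shows that $h$ is finite.

Combining (11) with the same inequality for $(y,x)$ shows that $h$ is $C^1$, with

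$$\nabla h(x)=\Lambda(x,x)F(x). \tag{12}$$

By the bipolar theorem, the stated condition means that for each $x$ with $F(x)\ne0$, some $\Lambda\in P$ has $\Lambda(x,x)>0$.

Suppose this holds. Countably many such functions suffice, and their sum with sufficiently small positive coefficients converges locally uniformly. We obtain a single $\Lambda\in P$ with $\Lambda(x,x)>0$ whenever $F(x)\ne0$. By (11) and (12), the corresponding $h$ is pseudoconvex and $\nabla h\sim F$.

Conversely, let $F\sim\nabla f$ with $f$ pseudoconvex and $C^1$, and let $F(\bar x)\ne0$. Choose $t_0$ with $\inf f<t_0<f(\bar x)$, and put $h=\max\{f-t_0,0\}^2$. By (12), it is enough to find a continuous $\Lambda\ge0$ satisfying (11) for this $h$. Using a partition of unity, it is enough to do so near each pair $(x,y)$.

If $f(x)<t_0$ or $f(y)>f(x)$, take $\Lambda=0$. If $\langle F(x),y-x\rangle<0$, take a large constant.

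In the remaining case, $x$ and $y$ both minimize $f$ on $\{w\in\Omega:\langle F(x),w-x\rangle\ge0\}$, and neither is stationary. Hence $\langle F(x),y-x\rangle=0$ and $\nabla f(y)$ is a positive multiple of $F(x)$, as in [3, Theorem 3.6]. For $(x',y')$ near $(x,y)$, put

$$d=\langle F(x'),y'-x'\rangle,\qquad e=\frac{F(x')}{\|F(x')\|^2},\qquad\Lambda(x',y')=\int_0^1\langle\nabla h(y'-sde),e\rangle\,ds .$$

This function is continuous and nonnegative near $(x,y)$. Since $\langle F(x'),y'-de-x'\rangle=0$, pseudoconvexity gives

$$h(y')-h(x')\ge h(y')-h(y'-de)=\Lambda(x',y')\,d,$$

which is (11). $\square$
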